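# The effective sample size of empirical measures for incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract:** When part of a random vector is missing at random, an empirical measure can be formed by weighting each complete case by the inverse of a kernel estimate of its selection probability. The known Vapnik–Chervonenkis bound for this measure has an exponent of order $nh^d$, where $h$ is the bandwidth. We show that this order is exact, and that it is caused by leaving each observation out of its own weight. With that one term restored, the exponent is of order $n$. For all sufficiently small fixed deviations we find its exact value and prove that no consistent estimator has a larger one. No smoothness is assumed. Under a nondegeneracy condition, a partition estimator is optimal for large deviations as well. An application to classification is given.

**AMS 2000 subject classifications:** Primary 60F10, 62G20; secondary 62H30.

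**Keywords and phrases:** Large deviations, Bahadur efficiency, Vapnik–Chervonenkis class, missing at random, inverse weighting.

**Contents:** 1. Introduction. 2. Main results (2.1. Kernel methods; 2.2. The partition method; 2.3. An application). 3. Proofs. References.

## 1. Introduction

Let $X=(Y,Z)$ be a random vector in which $Y\in\mathbb R^d$ is always recorded, while $Z$ is recorded only when an indicator $\delta$ equals 1. The data are $n$ independent copies $O_i$ of $O=(Y,\delta,\delta Z)$. We assume throughout that $Z$ is *missing at random* (MAR):
$$P\{\delta=1\mid Y,Z\}=P\{\delta=1\mid Y\}=:p(Y).$$
The function $p$ is unknown. Given a map $t$ and a class of sets $\mathcal A$, the aim is to estimate $\mu(A)=P\{t(X)\in A\}$ in the norm $\|\nu\|=\sup_{A\in\mathcal A}|\nu(A)|$.

For a kernel $K$ and a bandwidth $h=h_n$, Chenouri, Mojirsheibani and Montazeri (2009) proposed
$$\widehat\mu_n(A)=\frac1n\sum_{i:\,\delta_i=1}\frac{I\{t(X_i)\in A\}}{\widehat p(Y_i)},\qquad
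\widehat p(Y_i)=\frac{\sum_{j\ne i}\delta_jK((Y_j-Y_i)/h)}{\sum_{j\ne i}K((Y_j-Y_i)/h)},\tag{1}$$
with $0/0=0$. Writing $S(\mathcal A,n)$ for the shatter coefficient, they obtained the following counterpart of the inequality of Vapnik and Chervonenkis (1971).

**Theorem 1** (Chenouri et al., 2009, Theorem 4). *Suppose that $Y$ has a compactly supported density $f$, and that on its support $f$ and $p$ are bounded, are bounded away from zero and have bounded partial derivatives. Let $K$ be a bounded density with finite first moments, and let $h\to0$ and $nh^d\to\infty$. Then, for each $\epsilon>0$ and all large $n$,*
$$P\{\|\widehat\mu_n-\mu\|>\epsilon\}\le 8S(\mathcal A,n)e^{-b_1n\epsilon^2}+4ne^{-b_2nh^d\epsilon^2}+4ne^{-b_3nh^d},$$
*with positive constants $b_1,b_2,b_3$.*

**Remark 1.** *From now on $\mathcal A$ has finite Vapnik–Chervonenkis (VC) dimension. We also take it to be countable, so that suprema are measurable.*

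Chenouri et al. interpret their bound as saying that the effective sample size is $nh^d$. Compare this with the case where $p$ is known to be constant. The number $N$ of complete cases is then Binomial$(n,p)$, and Hoeffding's inequality for the complete cases leads to the factor
$$E\,e^{-2N\epsilon^2}=\big(1-p+pe^{-2\epsilon^2}\big)^n.\tag{2}$$
How much of the gap between Theorem 1 and (2) is due to the proof, how much to the estimator, and how much to not knowing $p$? In other words, what is the best exponent at a given distribution, and which empirical measure has it?

We show that the order $nh^d$ is a true property of (1), and that it disappears when the terms $j=i$ are restored. For small fixed $\epsilon$, the resulting estimator has exactly the best exponent available to any consistent estimator. It also obeys (2) asymptotically, with $\inf p$ in place of $p$. The only assumptions on the distribution are that $\inf p>0$ and that $Y$ has a density.

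Comparing estimators by their exponents goes back to Bahadur (1960), and the information bound that we use is that of Bahadur, Zabell and Gupta (1980). Kester and Kallenberg (1986) studied when it is attained at fixed $\epsilon$, and Ermakov (2025) gives versions for moderate deviations. Wu (1994) treats empirical processes with complete data. Exponents of order $n$ for the $L_1$ error of kernel estimates are due to Devroye (1983) and Devroye and Krzyżak (1989), and Lei and Wu (2005) study Bahadur optimality of kernel density estimates. If $Y$ takes finitely many values, our problem reduces to Sanov's theorem. If $Y$ has a density, this reduction fails, because $\mu(A)$ is not a continuous function of the law of $O$, even for setwise convergence.

For MAR data, efficiency has mostly been studied on the scale $n^{-1/2}$. This requires smoothness (Cheng and Chu, 1996; Hahn, 1998; Hirano, Imbens and Ridder, 2003) or a class that approximates the unknown functions (see Gu, 2026, for recent rates). Without such assumptions no estimator is uniformly consistent (Robins and Ritov, 1997). Our results, like Theorem 1, therefore concern a fixed distribution as $n\to\infty$. We know of no earlier determination of the optimal exponent in this model.

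## 2. Main results

We use the following conditions.

**C1.** $p_{\min}=\inf_y p(y)>0$.

**C2.** $Y$ has a density $f$.

**C3.** $h\to0$ and $nh^d\to\infty$.

**C4.** $K$ is a continuous probability density with compact support, and $K(0)>0$.

Only C1 and C2 restrict the distribution. The density may be unbounded and may have unbounded support, and $p$ need only be measurable. We call an estimator *consistent* if, for each $A\in\mathcal A$, it converges in probability to $\mu(A)$ under every MAR distribution satisfying C1 and C2.

Let $\mathrm{kl}(u,m)=u\log\frac um+(1-u)\log\frac{1-u}{1-m}\in[0,\infty]$ and $m_A(y)=P\{t(X)\in A\mid Y=y\}$. Define
$$G_\lambda(p,m)=\max_{0\le u\le1}e^{\lambda u}\big(1-p+pe^{-\mathrm{kl}(u,m)}\big),\tag{3}$$
$$\Lambda_A(\lambda)=\log E\,G_\lambda\big(p(Y),m_A(Y)\big)-\lambda\mu(A).$$
The function $\Lambda_A$ is convex and vanishes at zero. It is nonnegative, because $G_\lambda\ge e^{\lambda m}$. The exponent of interest is the nondecreasing function
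$$J(\epsilon)=\inf_{A\in\mathcal A}\ \min_{\pm}\ \sup_{\lambda\ge0}\{\lambda\epsilon-\Lambda_A(\pm\lambda)\}.\tag{4}$$
We also need the semiparametric variance bound of Hahn (1998),
$$\sigma_A^2=\operatorname{Var}m_A(Y)+E\,\frac{m_A(Y)(1-m_A(Y))}{p(Y)},\qquad \sigma^2=\sup_{A\in\mathcal A}\sigma_A^2.$$

### 2.1. Kernel methods

We begin with the estimator (1), reading $1/0$ as $+\infty$.

**Theorem 2.** *Assume C1–C3, with $f$ bounded and $E[m_A(Y)(1-p(Y))]>0$ for some $A\in\mathcal A$. Let $K$ be a continuous density with $K(0)>0$. Let $r_n\ge1$ satisfy $r_nh\to0$ and $K(v)\le K(0)/(4n^2)$ for $|v|>r_n$. Then, for some $C<\infty$, all $\epsilon<1$ and all large $n$,*
$$P\{\|\widehat\mu_n-\mu\|>\epsilon\}\ge\exp(-Cnh^dr_n^d).$$

For a compactly supported kernel, $r_n$ can be taken constant. In the setting of Theorem 1, with $nh^d/\log n\to\infty$, the exponent is then of exact order $nh^d$. Division by zero is not the essential cause: it cannot occur with the Gaussian kernel unless all other cases are incomplete, and for that kernel $r_n=O(\sqrt{\log n})$.

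Now let $\widetilde\mu_n$ be defined as in (1), but with $\widehat p$ replaced by
$$\widetilde p(Y_i)=\frac{\sum_{j=1}^n\delta_jK((Y_j-Y_i)/h)}{\sum_{j=1}^nK((Y_j-Y_i)/h)}.$$
The following is our main result.

**Theorem 3.** *Assume C1–C4. There is a constant $c>0$, depending only on $K$, with the following properties.*

*(i) For $0<\epsilon\le c$,*
$$\limsup_{n\to\infty}P\{\|\widetilde\mu_n-\mu\|>\epsilon\}^{1/n}\le1-p_{\min}+p_{\min}e^{-2\epsilon^2}.$$
*In particular, $\|\widetilde\mu_n-\mu\|\to0$ almost surely.*

*(ii) For $0<\epsilon<c\,p_{\min}\sigma^2$,*
$$\lim_{n\to\infty}\frac1n\log P\{\|\widetilde\mu_n-\mu\|>\epsilon\}=-J(\epsilon),\qquad
J(\epsilon)=\frac{\epsilon^2}{2\sigma^2}\Big\{1+O\Big(\frac{\epsilon}{p_{\min}\sigma^2}\Big)\Big\}.$$

*(iii) For $\epsilon$ as in (ii), every consistent estimator $\mu_n^*$ satisfies*
$$\liminf_{n\to\infty}\frac1n\log P\{\|\mu_n^*-\mu\|>\epsilon\}\ge-J(\epsilon).$$

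Parts (ii) and (iii) match at each fixed $\epsilon$, without letting $\epsilon\to0$. The exponent depends on neither the kernel nor the bandwidth. Part (i) says that the effective sample size is at least the binomial one in (2). Its constant 2 cannot be increased. Indeed, if $p$ is constant and $m_A\equiv1/2$, then (5)–(7) below show that for no consistent estimator is the $n$th root asymptotically smaller than
$$1-p+pe^{-\mathrm{kl}(1/2+\epsilon,\,1/2)}=1-p+pe^{-2\epsilon^2+O(\epsilon^4)}.$$

**Remark 2.** *Weighting by the true $p$ gives summands of variance $\sigma_A^2+E[m_A^2(1-p)/p]$. Suppose that this exceeds $\sigma^2$ for some $A$. By Cramér's theorem, for small $\epsilon$ the error probability with the true weights is then exponentially larger than that of $\widetilde\mu_n$. This is a large deviation form, free of smoothness assumptions, of the phenomenon studied by Hirano et al. (2003).*

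### 2.2. The partition method

We make no claim that $\widetilde\mu_n$ is optimal for large $\epsilon$. To cover that range, divide $\mathbb R^d$ into cubes of side $h$. Let $\breve\mu_n$ be defined as in (1), with $\widehat p(Y_i)$ replaced by the proportion of complete cases in the cube containing $Y_i$, case $i$ included.

**Theorem 4.** *Assume C1–C3 and let $\epsilon>0$. Then*
$$\limsup_{n\to\infty}\frac1n\log P\{\|\breve\mu_n-\mu\|>\epsilon\}\le-J(\epsilon-)<0.$$
*If $0<m_A(Y)<1$ almost surely for each $A\in\mathcal A$, then every consistent estimator satisfies*
$$\liminf_{n\to\infty}\frac1n\log P\{\|\mu_n^*-\mu\|>\epsilon\}\ge-J(\epsilon+).$$
*In that case $\breve\mu_n$ has the optimal exponent $J(\epsilon)$ for all but countably many $\epsilon$.*

**Remark 3.** *For large deviations of rare events, protection against a nonconstant $p$ does have a price. Let $\mathcal A=\{A\}$, and let $p<1$ and $m_A=m$ be constant, with $0<m<\epsilon<1-m$. Put $g(u)=-\log(1-p+pe^{-\mathrm{kl}(u,m)})$. The proportion among complete cases has exponent $g(m+\epsilon)$, which tends to $\log\frac1{1-p}$ as $m\to0$. On the other hand, $J(\epsilon)$ is the convex envelope of $g$ at $m+\epsilon$, so*
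$$J(\epsilon)\le\frac{\epsilon}{1-m}\log\frac1{1-p}.$$
*The right side is roughly the cost of losing nearly all complete cases in a region of probability $\epsilon$.*

### 2.3. An application

Suppose that each case carries a label $W\in\{0,1\}$ and that $P\{\delta=1\mid X,W\}=p(Y)$. Let $\mathbf\Psi$ be a countable class of classifiers with finite VC dimension, and put $L(\Psi)=P\{\Psi(X)\ne W\}$. As in Section 2.3 of Chenouri et al. (2009), but with the weights of Theorem 3, let $\Psi_n$ minimize
$$\sum_{i:\,\delta_i=1}\frac{I\{\Psi(X_i)\ne W_i\}}{\widetilde p(Y_i)}$$
over $\mathbf\Psi$.

**Theorem 5.** *Under C1–C4, for $0<\epsilon\le2c$,*
$$\limsup_{n\to\infty}P\Big\{L(\Psi_n)-\inf_{\mathbf\Psi}L>\epsilon\Big\}^{1/n}\le1-p_{\min}+p_{\min}e^{-\epsilon^2/2}.$$
*Conversely, given $p_{\min}$ and $\epsilon<\epsilon'<1$, there are a class of two classifiers and a distribution such that, for every consistent rule choosing from the class, the corresponding lower limit is at least $1-p_{\min}+p_{\min}\sqrt{1-\epsilon'^2}$.*

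Here a rule is consistent if its excess risk tends to zero in probability whenever C1 and C2 hold. Since $\sqrt{1-\epsilon^2}=e^{-\epsilon^2/2+O(\epsilon^4)}$, the constant $1/2$ cannot be increased.

## 3. Proofs

We first record some standard facts. For MAR distributions $Q$ and $P$, both $dQ/dP$ and the Kullback–Leibler divergence $\mathrm{KL}(Q,P)$ refer to the laws of $O$. We write $\mu_Q(A)=Q\{t(X)\in A\}$.

If events $E_n$, determined by the data, satisfy $Q(E_n)\to1$, then
$$\liminf_n n^{-1}\log P(E_n)\ge-\mathrm{KL}(Q,P).\tag{5}$$
This is Bahadur's argument: $n\,\mathrm{KL}(Q,P)\ge\mathrm{kl}(Q(E_n),P(E_n))\ge-Q(E_n)\log P(E_n)-\log2$. It applies to $E_n=\{\|\mu_n^*-\mu\|>\epsilon\}$ whenever $\mu_n^*$ is consistent, $Q$ satisfies C1 and C2, and $\|\mu_Q-\mu\|>\epsilon$.

Fix $A$, and put $\xi=I\{t(X)\in A\}$ and $m=m_A$. By the distribution *built from* $(f^*,u,q)$ we mean the MAR distribution $Q$ under which $Y$ has density $f^*$, $Q\{\xi=1\mid Y\}=u(Y)$ and $Q\{\delta=1\mid Y\}=q(Y)$, while the law of $Z$ given $(Y,\xi)$ is unchanged. We require $u=m$ wherever $m\in\{0,1\}$. By the chain rule,
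$$\mathrm{KL}(Q,P)=E_Q\big[\log(f^*/f)+\mathrm{kl}(q,p)+q\,\mathrm{kl}(u,m)\big].\tag{6}$$
Moreover,
$$\min_{0\le q\le1}\{\mathrm{kl}(q,p)+qk\}=-\log(1-p+pe^{-k}),\quad\text{attained at } q=\frac{pe^{-k}}{1-p+pe^{-k}}.\tag{7}$$

For each $\gamma>0$, the class $\mathcal A$ is covered by finitely many balls $\mathcal B=\{A\in\mathcal A:\mu(A\triangle B)\le\gamma\}$ with centres $B\in\mathcal A$ (Dudley, 1978). For a subclass $\mathcal B$ and a set $B$, put
$$T_n=\sup_{A\in\mathcal B}\sum_{i=1}^n\delta_iI\{t(X_i)\in A\triangle B\}.$$
This is a self-bounding function, so $\log E_Qe^{sT_n}\le(e^s-1)E_QT_n$ (Boucheron, Lugosi and Massart, 2013, Theorem 6.12). Suppose that $Q\{\delta=1,\,t(X)\in A\triangle B\}\le\gamma$ for all $A\in\mathcal B$. The VC inequality gives $E_QT_n\le n\gamma+o(n)$, and hence
$$\limsup_n n^{-1}\log E_Qe^{sT_n}\le(e^s-1)\gamma,\qquad s\ge0.\tag{8}$$

### Proof of Theorem 2

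Choose $r>0$ such that $K(v)\ge K(0)/2$ for $|v|\le r$. Suppose that

* $\delta_1=1$ and $t(X_1)\in A$;
* no other complete case lies within $r_nh$ of $Y_1$;
* some incomplete case lies within $rh$ of $Y_1$.

Then $\widehat p(Y_1)\le1/(2n)$, so $\widehat\mu_n(A)\ge2$.

Given $O_1$, with $Y_1=y$, the second event has probability at least $(1-C'r_n^dh^d)^n$, where $C'$ depends on $d$ and $\sup f$. Given this event too, the other cases remain independent. Each is an incomplete case within $rh$ of $y$ with probability at least $\int_{|v-y|\le rh}f(1-p)\,dv$. By C3 and Lebesgue's differentiation theorem, the conditional probability of the third event tends to 1 for almost every $y$ with $f(y)(1-p(y))>0$.

The three events therefore occur together with probability at least
$$\big(E[p(Y)m_A(Y)I\{p(Y)<1\}]+o(1)\big)(1-C'r_n^dh^d)^n.$$
The expectation is positive and $nh^dr_n^d\to\infty$, which gives the result. □

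The proof of Theorem 3 uses three lemmas. The first constructs a distribution whose log likelihood ratio is an affine function of its own efficient influence function.

**Lemma 1.** *Let $A\in\mathcal A$ and $|\lambda|\le p_{\min}/4$. There is a distribution $Q_\lambda$, built from some $(f^*,u,q)$ with $q\ge7p_{\min}/8$, such that the function*
$$\varphi(O)=u(Y)+\frac{\delta\,(\xi-u(Y))}{q(Y)}\tag{9}$$
*satisfies*
$$\frac{dQ_\lambda}{dP}=\exp\{\lambda(\varphi-\mu(A))-\Lambda_A(\lambda)\}\le3.\tag{10}$$
*Furthermore, $\mu_{Q_\lambda}(A)-\mu(A)=\Lambda_A'(\lambda)$ and $\mathrm{KL}(Q_\lambda,P)=\lambda\Lambda_A'(\lambda)-\Lambda_A(\lambda)$. Finally, with an absolute implied constant,*
$$\Lambda_A''(\lambda)=\sigma_A^2\{1+O(|\lambda|/p_{\min})\}.\tag{11}$$

*Proof.* First fix numbers $p\in(0,1]$ and $m\in[0,1]$, with $|\lambda|\le p/4$. For real $s$, let
$$u=\frac{me^s}{1-m+me^s},\qquad k=\mathrm{kl}(u,m)=su-\log(1-m+me^s),$$
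and let $q$ be the minimizer in (7). Since $dk/ds=su(1-u)$, we have $k\le s^2/8$. Thus, for $|s|\le1$, we have $7p/8\le q\le p$ and
$$\frac{d(sq)}{ds}=q\{1-(1-q)s^2u(1-u)\}\ge\frac{3q}4.$$
The equation $sq=\lambda$ therefore has exactly one root in $[-1,1]$. This root is smooth in $(\lambda,m)$ and satisfies $|s|\le8|\lambda|/(7p)\le2/7$.

We claim that this root gives the maximum in (3). Suppose that $0<m<1$. The logarithm of the objective has $u$-derivative $\lambda-sq$, and $sq\to\pm\infty$ as $s\to\pm\infty$. So the maximum is attained at a root. At a root with $|s|>1$ we would have $q<p/4$, and hence
$$\mathrm{kl}(q,p)\ge\frac{(p-q)^2}{2p}>\frac p4\ge|\lambda|.$$
By (7), the objective there would be smaller than its value $e^{\lambda m}$ at $u=m$. If instead $m\in\{0,1\}$, every $u\ne m$ gives $e^{\lambda u}(1-p)<e^{\lambda m}$. This proves the claim, and it follows that
$$\partial_\lambda\log G_\lambda=u,\qquad \partial^2_\lambda\log G_\lambda=\frac{u(1-u)}{d(sq)/ds}.$$

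Apply this at each $(p(y),m_A(y))$, and take $f^*=fG_\lambda/EG_\lambda$. When $\delta=0$, the likelihood ratio multiplied by $EG_\lambda$ is
$$G_\lambda\,\frac{1-q}{1-p}=e^{\lambda u}.$$
When $\delta=1$, it is
$$G_\lambda\,\frac qp\,\frac{e^{s\xi}}{1-m+me^s}=e^{\lambda u+s(\xi-u)}.$$
As $s=\lambda/q$, both expressions equal $e^{\lambda\varphi}$. Since $EG_\lambda\ge e^{-1/4}$, the ratio is at most $e^{1/4+2/7+1/4}<3$. This proves (10).

Differentiation under the expectation gives $\Lambda_A'=E_{Q_\lambda}u-\mu(A)$. Together with (10) and $E_{Q_\lambda}\varphi=E_{Q_\lambda}u$, this gives the formula for the divergence. A second differentiation gives
$$\Lambda_A''=\operatorname{Var}_{Q_\lambda}u+E_{Q_\lambda}\frac{u(1-u)}{d(sq)/ds}.$$
Put $\tau=|\lambda|/p_{\min}$, so that $|s|\le2\tau$. Then $f^*$, $u(1-u)$ and $d(sq)/ds$ equal $f$, $m(1-m)$ and $p$, respectively, up to factors $1+O(\tau)$. Also $|u-m|=O(\tau)\,m(1-m)$, so the standard deviations of $u$ and $m$ under $P$ differ by $O(\tau\sigma_A)$. These estimates give (11). □

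**Lemma 2.** *Let $\psi(v)=-\log(1-p_{\min}+p_{\min}e^{-2v^2})$ and $0<\epsilon\le1/16$. Then $\lambda=\psi'(\epsilon)$ lies in $(0,4\epsilon p_{\min}]$, and $\lambda\epsilon-\Lambda_A(\pm\lambda)\ge\psi(\epsilon)$ for every $A$.*

*Proof.* We first show that $G_\lambda(p,m)$ is concave in $m$ when $0<|\lambda|\le p/4$. For $p=1$ it equals $1-m+me^\lambda$. For $p<1$, keep the notation of Lemma 1 and let
$$\Phi(q,m)=q\log(1-m+me^{\lambda/q})-\mathrm{kl}(q,p).$$
At the root found there, $\log G_\lambda=\Phi$ and $\Phi_q=0$. Put
$$b=\frac{e^s-1}{1-m+me^s},\qquad x=\frac{se^s}{(e^s-1)(1-m+me^s)},\qquad z=1-(1-q)s^2u(1-u).$$
Direct differentiation gives
$$\Phi_m=qb,\qquad\Phi_{mm}=-qb^2,\qquad\Phi_{mq}=b(1-x),\qquad\Phi_{qq}=-\frac z{q(1-q)}.$$
Consequently
$$\frac{\partial_m^2G_\lambda}{G_\lambda}=\Phi_m^2+\Phi_{mm}-\frac{\Phi_{mq}^2}{\Phi_{qq}}=-q(1-q)b^2\Big\{1-\frac{(1-x)^2}z\Big\}.$$
Both $(e^s-1)/s$ and $1-m+me^s$ lie between $1$ and $e^s$, so $|\log x|\le|s|\le2/7$. Hence $(1-x)^2<1/4<z$, and concavity follows.

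Since $G_\lambda$ is nonincreasing in $p$, Jensen's inequality gives $EG_\lambda\le G_\lambda(p_{\min},\mu(A))$ for $|\lambda|\le p_{\min}/4$. The maximizer $u$ for the right side satisfies $|u-\mu(A)|\le|s|/4<1/2$. By Pinsker's inequality, therefore,
$$\Lambda_A(\lambda)\le\max_{0\le v\le1/2}\{|\lambda|v-\psi(v)\}.$$
Let $q_v\le p_{\min}$ be the minimizer in (7) for $p=p_{\min}$ and $k=2v^2$. Then $\psi'(v)=4vq_v$, and $\psi''(v)=4q_v\{1-4v^2(1-q_v)\}\ge0$ on $[0,1/2]$. For $|\lambda|=\psi'(\epsilon)\le4\epsilon p_{\min}$, the maximum is thus attained at $v=\epsilon$. □

The last lemma shows that the remainder in the linear expansion of $\widetilde\mu_n$ is negligible even in an exponential moment of order $n$.

**Lemma 3.** *Assume C3 and C4. Let $Q$ be a MAR distribution under which $Y$ has a density and the selection function satisfies $q\ge q_0>0$. Fix $B\in\mathcal A$, and define $\varphi$ by (9) with $\xi=I\{t(X)\in B\}$ and $u(Y)=Q\{\xi=1\mid Y\}$. Let $\mathcal B\subset\mathcal A$ satisfy $Q\{\delta=1,\,t(X)\in A\triangle B\}\le\gamma$ for all $A\in\mathcal B$, and put*
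$$R_n=\sup_{A\in\mathcal B}\Big|\widetilde\mu_n(A)-\frac1n\sum_{i=1}^n\varphi(O_i)\Big|.$$
*Then, with a constant $c_1>0$ depending only on $K$,*
$$\limsup_n n^{-1}\log E_Q\exp(c_1q_0nR_n)\le2\gamma.$$

*Proof.* Here $C$ and all implied constants depend only on $K$, and $o(1)$ terms are nonrandom.

Let $\nu_1,\nu_2,\nu_3$ put masses $1/n$, $\delta_i/n$ and $\delta_i\xi_i/n$, respectively, at the points $Y_i$. Their expectations have densities $f_1$, $f_2=f_1q$ and $f_3=f_1qu$. Put $K_h(v)=h^{-d}K(v/h)$ and $g_j(y)=\int K_h(v-y)\,\nu_j(dv)$. Then
$$\widetilde\mu_n(B)=\int\frac{g_1}{g_2}\,d\nu_3.$$

Choose $r>0$ and an integer $L$ such that $K\ge K(0)/2$ on $[-r,r]^d$ and $K=0$ outside $(-Lr,Lr)^d$. Divide $\mathbb R^d$ into cubes $D$ of side $rh$. Let $D^*$ be the block of $M=(2L+1)^d$ cubes centred at $D$.

Divide each cube further into $\kappa^d$ equal cubical *cells*, where $\kappa$ is a fixed large integer. Let $F_j$ be the histogram density of $\nu_j$ on the cells. Let $\omega$ be the modulus of continuity of $K$ at distance $2r/\kappa$ in the maximum norm. Writing $a_j=a_j(D)$ for the average of $f_j$ over $D$, set
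$$\Delta_D=\sum_{j=1}^3\int_{D^*}(\sqrt{F_j}-\sqrt{a_j})^2,\qquad H_n=\sum_{j=1}^3\int(\sqrt{F_j}-\sqrt{f_j})^2.$$

*Step 1: the total discrepancy.* We have $\sum_D\Delta_D\le2MH_n+2\sum_j\sum_D\int_{D^*}|f_j-a_j|$. The inner sum is at most
$$C\sup_{|v|_\infty\le(L+1)rh}\int|f_j(y+v)-f_j(y)|\,dy,$$
which tends to zero. This gives the first of the two assertions
$$\sum_D\Delta_D\le2MH_n+o(1),\qquad E_Qe^{nH_n/6}=e^{o(n)}.\tag{12}$$

For the second we count types, as in Barron (1989). Keep the cells that meet a ball about the origin, whose radius tends to infinity so slowly that their number is $o(n)$. Merge the remaining cells into one set $U$. If $x=\nu_j(U)$ and $x_0=E_Qx=o(1)$, then
$$\int_U(\sqrt{F_j}-\sqrt{f_j})^2\le x+x_0\le2(\sqrt x-\sqrt{x_0})^2+3x_0.$$
On the kept cells we may replace $f_j$ by its cell averages, at the cost of a factor 2 and an additive $o(1)$.

For each $j$, the counts that $n\nu_j$ gives to the kept cells and to $U$, together with the number of cases not counted by $\nu_j$, form a multinomial vector with $o(n)$ categories. Let $\mathrm{KL}_j$ be the divergence of its relative frequencies from its probabilities. The squared Hellinger distance is at most the divergence, so $H_n\le2\sum_j\mathrm{KL}_j+o(1)$. Each value of the vector has probability at most $e^{-n\mathrm{KL}_j}$, and there are $e^{o(n)}$ values. Hence $E_Qe^{n\mathrm{KL}_j}=e^{o(n)}$, and Hölder's inequality completes the proof of (12).

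In the next two steps we compare the contribution of a cube $D$ with
$$\ell_D=\bar w\,\nu_3(D)+\bar u\int_D(g_1-\bar wg_2)\,dy,\qquad \bar w=\frac{a_1}{a_2}\in[1,1/q_0],\quad \bar u=\frac{a_3}{a_2}\in[0,1].$$
If $a_2=0$, we take $\bar w=1$ and $\bar u=0$. Call $D$ *good* if $a_2>0$ and $\rho:=\{\Delta_D/(a_2|D|)\}^{1/2}\le\rho_0$. The constant $\rho_0\le1$ is chosen below and depends only on $K$.

*Step 2: good cubes.* From $|F-a|\le(\sqrt F-\sqrt a)^2+2\sqrt a\,|\sqrt F-\sqrt a|$ and the Cauchy–Schwarz inequality,
$$\int_{D^*}|F_j-a_j|\le C\rho\max(a_j,a_2)|D|,\qquad j=1,2,3.\tag{13}$$
Let $j\in\{1,2\}$. By (13), $\nu_j(D^*)\le Ca_j|D|$. For $y,y'$ in the same cell of $D$,
$$\Big|g_j(y')-\int K_h(v-y)F_j(v)\,dv\Big|\le\omega h^{-d}\nu_j(D^*)\le C\omega a_j.$$
By (13) again, the integral is within $C\rho a_j$ of $a_j$. Thus $|g_j/a_j-1|\le C(\rho+\omega)$ on $D$, and $g_j/a_j$ oscillates by at most $C\omega$ on each cell.

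Choose $\rho_0$ small and $\kappa$ large, so that $\omega\le1$ and the bound $C(\rho+\omega)$ is at most $1/2$. With $\chi=g_1/a_1-g_2/a_2$, we then have on $D$
$$\frac{g_1}{g_2}\le\frac3{q_0},\qquad \frac{g_1}{g_2}=\bar w\{1+\chi+O(\rho^2+\omega)\}.\tag{14}$$
The oscillation bound, followed by (13) with $j=3$, gives
$$\int_D\chi\,d\nu_3=\int_D\chi F_3\,dy+O(\omega a_2|D|)=a_3\int_D\chi\,dy+O\big((\rho^2+\omega)a_2|D|\big).$$
Now $\bar wa_3\chi=\bar u(g_1-\bar wg_2)$, $\bar w\nu_3(D)\le Ca_1|D|$ and $\rho^2a_1|D|\le\Delta_D/q_0$. Therefore
$$\Big|\int_D\frac{g_1}{g_2}\,d\nu_3-\ell_D\Big|\le\frac{C\Delta_D}{q_0}+C\omega\,Q\{Y\in D\}.\tag{15}$$

*Step 3: the other cubes.* Here $q_0a_1|D|\le a_2|D|\le\Delta_D/\rho_0^2$. Since $\nu_j(D^*)\le2\Delta_D+2Ma_j|D|$, we get
$$\nu_1(D^*)\le C\Delta_D/q_0,\qquad\nu_2(D^*)\le C\Delta_D.$$
As $\int_Dg_j\,dy\le\nu_j(D^*)$, it follows that $|\ell_D|\le C\Delta_D/q_0$.

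On $D$ we also have $g_1\le h^{-d}\|K\|_\infty\nu_1(D^*)$ and $g_2\ge h^{-d}K(0)\nu_2(D)/2$. The total weight of the complete cases in $D$ is thus
$$\int_D\frac{g_1}{g_2}\,d\nu_2\le\frac{2\|K\|_\infty}{K(0)}\,\nu_1(D^*)\le\frac{C\Delta_D}{q_0}.\tag{16}$$
Hence (15) holds for these cubes too. The first inequality in (16) is the covering argument of Devroye and Wagner (1980), applied to an empirical measure. It is the step that fails when the terms $j=i$ are deleted.

*Step 4: summation.* Regard $\bar w$ and $\bar u$ as step functions. Then $\sum_D\ell_D=n^{-1}\sum_i\varphi_n(O_i)$, where
$$\varphi_n(O)=\delta\xi\,\bar w(Y)+(K_h*\bar u)(Y)-\delta\,(K_h*(\bar w\bar u))(Y).$$
By Lebesgue's differentiation theorem, $\bar w\to1/q$ and $\bar u\to u$ almost everywhere on $\{f_1>0\}$. If $v_n$ and $v$ are uniformly bounded and $v_n\to v$ in this sense, then
$$\int f_1|K_h*v_n-v|\le\int\big(K_h(-\,\cdot)*f_1\big)|v_n-v|+\int f_1|K_h*v-v|\to0.$$
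This holds because $K_h(-\,\cdot)*f_1\to f_1$ in $L_1$ and $K_h*v\to v$ almost everywhere. So $\varphi_n\to\varphi$ boundedly in $Q$-probability, and $E_Qe^{|\varphi_n-\varphi|}\to1$.

For $A\in\mathcal B$, (14) and (16) give
$$|\widetilde\mu_n(A)-\widetilde\mu_n(B)|\le\frac{3T_n}{nq_0}+\frac C{q_0}\sum_D\Delta_D.$$
Combining this with (12) and (15), we obtain, with $C\ge1$,
$$R_n\le\frac C{q_0}\Big(H_n+\frac{T_n}n\Big)+\frac1n\sum_{i=1}^n|\varphi_n-\varphi|(O_i)+C\omega+o(1).$$
Take $c_1=1/(18C)$ and apply Hölder's inequality to the three random terms. By (8) and (12), the upper limit in the lemma is at most $2\gamma+\omega$. Since $C$ does not depend on $\kappa$, we may let $\kappa\to\infty$. □

### Proof of Theorem 3

Put $\lambda_0=c_0p_{\min}$, where $c_0\le\min(1/4,\,7c_1/8)$ is so small that, by (11),
$$\sigma_A^2/2\le\Lambda_A''\le2\sigma_A^2\quad\text{on }[-\lambda_0,\lambda_0].\tag{17}$$
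Let $c=c_0/8$. Define $J_0$ as in (4), with $\lambda$ restricted to $[0,\lambda_0]$.

Cover $\mathcal A$ by finitely many balls of radius $\gamma$. Fix one such ball $\mathcal B$, with centre $B$, together with a sign and $\lambda\in[0,\lambda_0]$. Let $Q=Q_{\pm\lambda}$ and $\varphi$ be given by Lemma 1 for the set $B$. Markov's inequality and (10) yield
$$\begin{aligned}
P\Big\{\sup_{A\in\mathcal B}\pm(\widetilde\mu_n(A)-\mu(A))>\epsilon\Big\}
&\le e^{-n\lambda(\epsilon-\gamma)}\,E\exp\Big\{\pm\lambda\sum_i(\varphi(O_i)-\mu(B))+n\lambda R_n\Big\}\\
&=e^{-n\{\lambda(\epsilon-\gamma)-\Lambda_B(\pm\lambda)\}}\,E_Qe^{n\lambda R_n}.
\end{aligned}$$
Since $dQ/dP\le3$, Lemma 3 applies with $q_0=7p_{\min}/8$ and with $3\gamma$ in place of $\gamma$. The last expectation is therefore at most $e^{6\gamma n+o(n)}$. Optimize $\lambda$ for each ball and sign, sum over them, and let first $n\to\infty$ and then $\gamma\to0$. This gives, for every $\epsilon>0$,
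$$\limsup_n n^{-1}\log P\{\|\widetilde\mu_n-\mu\|>\epsilon\}\le-J_0(\epsilon).\tag{18}$$
For $\epsilon\le c$, Lemma 2 shows that $J_0(\epsilon)\ge\psi(\epsilon)$. Together with the Borel–Cantelli lemma, this proves (i).

Now let $\epsilon<c\,p_{\min}\sigma^2=\lambda_0\sigma^2/8$. Call a pair $(A,\pm)$ *active* if the derivative of $\lambda\mapsto\Lambda_A(\pm\lambda)$ at $\lambda_0$ exceeds $\epsilon$. For an active pair, convexity shows that the supremum in (4) is attained at some $\lambda_\epsilon\in(0,\lambda_0)$. By (17), $\lambda_\epsilon\le2\epsilon/\sigma_A^2$ and the supremum is at most $\epsilon^2/\sigma_A^2$. All pairs with $\sigma_A^2>\sigma^2/4$ are active. The infimum over active pairs is thus at most $\epsilon^2/\sigma^2<\lambda_0\epsilon/8$.

For a pair that is not active, (17) gives $\sigma_A^2\le2\epsilon/\lambda_0$. Taking $\lambda=\lambda_0/4$, we then find $\lambda\epsilon-\Lambda_A(\pm\lambda)\ge\lambda_0\epsilon/8$. Hence $J(\epsilon)$ and $J_0(\epsilon)$ both equal the infimum over active pairs.

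For an active pair and $\lambda_\epsilon<\lambda<\lambda_0$, Lemma 1 and (17) give $|\mu_{Q_{\pm\lambda}}(A)-\mu(A)|>\epsilon$. As $\lambda\downarrow\lambda_\epsilon$,
$$\mathrm{KL}(Q_{\pm\lambda},P)\to\lambda_\epsilon\epsilon-\Lambda_A(\pm\lambda_\epsilon).$$
Now (5) proves (iii). Since $\widetilde\mu_n$ is consistent by (i), the limit in (ii) follows from (iii) and (18).

It remains to expand $J$. The lower estimate follows from (11) on taking $\lambda=\epsilon/\sigma^2$ for every pair. The upper estimate follows from (11) on $[0,\lambda_\epsilon]$, for sets with $\sigma_A\to\sigma$. □

### Proof of Theorem 4

*Upper bound.* Lemma 2 and monotonicity show that $J>0$ on $(0,\infty)$. Fix $\beta\in(0,\epsilon/3)$ and $0<a<J(\epsilon-3\beta)$. For every $B\in\mathcal A$ and each sign, there is a $\lambda$ of that sign with
$$0<|\lambda|\le a/\beta,\qquad|\lambda|(\epsilon-2\beta)-\Lambda_B(\lambda)\ge a.\tag{19}$$
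To see this, take $\lambda$ with $|\lambda|(\epsilon-3\beta)-\Lambda_B(\lambda)>a$. If $|\lambda|>a/\beta$, shrink it to modulus $a/\beta$. By concavity the same expression stays nonnegative, and (19) follows.

Fix $\eta\in(0,p_{\min})$, a ball $\mathcal B$ of radius $\gamma\le\beta$ with centre $B$, and $\lambda$ as in (19). Call a cube *inner* if it meets a ball about the origin whose radius tends to infinity so slowly that there are $o(n)$ inner cubes.

Let the cube $D$ contain $N_D$ cases, of which $j_D$ are complete and $l_D$ are complete with $t(X_i)\in B$. Put $v_D=l_D/j_D$ if $D$ is inner and $j_D\ge\eta N_D>0$. Otherwise put $v_D=I\{\lambda>0\}$. With $V=\sum_DN_Dv_D$,
$$\lambda n\breve\mu_n(A)\le\lambda V+|\lambda|T_n/\eta,\qquad A\in\mathcal B.\tag{20}$$

Let $p_D=P\{\delta=1\mid Y\in D\}$ and $m_D=P\{t(X)\in B\mid\delta=1,\,Y\in D\}$. Given all the $N_D$, the cubes are independent. When $N_D=N$, the value $(j,l)$ of $(j_D,l_D)$ has probability at most
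$$\exp\{-N\,\mathrm{kl}(j/N,p_D)-j\,\mathrm{kl}(l/j,m_D)\}.$$
Put $\zeta(\eta)=\sup_{p_{\min}\le p\le1}|e^{-\mathrm{kl}(\eta,p)}-(1-p)|$, which tends to zero with $\eta$. Use (7) for $j\ge\eta N$, and use $G_\lambda\ge e^{\max(\lambda,0)}(1-p)$ for $j<\eta N$. For an inner cube this gives
$$E[e^{\lambda N_Dv_D}\mid N_D]\le(N_D+1)^2\{G_\lambda(p_D,m_D)+e^{|\lambda|}\zeta(\eta)\}^{N_D}.$$
For the other cubes we use the bound $e^{|\lambda|N_D}$.

By the inequality of arithmetic and geometric means, the product of $(N_D+1)^2$ over inner cubes is $e^{o(n)}$, uniformly in the counts. The multinomial theorem now gives
$$Ee^{\lambda V}\le e^{o(n)}\Big\{\sum_DP\{Y\in D\}\,G_\lambda(p_D,m_D)+e^{|\lambda|}\zeta(\eta)+o(1)\Big\}^n.$$
For the cube containing $Y$, $(p_D,m_D)\to(p(Y),m_B(Y))$ almost surely. The function $G_\lambda$ is bounded, upper semicontinuous and at least $e^{-|\lambda|}$. Therefore
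$$\limsup_n n^{-1}\log Ee^{\lambda(V-n\mu(B))}\le\Lambda_B(\lambda)+e^{2a/\beta}\zeta(\eta).\tag{21}$$

By (8), with $s=(a+1)/(\eta\beta)$, we can choose $\gamma$ so small that $P\{T_n>n\eta\beta\}\le e^{-an}$ for large $n$. Outside this event, (20) shows that a deviation larger than $\epsilon$ on $\mathcal B$, with the sign of $\lambda$, forces $\lambda(V-n\mu(B))>n|\lambda|(\epsilon-2\beta)$. By (19), (21) and a union bound over the cover, the upper limit in the theorem is at most $-a+e^{2a/\beta}\zeta(\eta)$. Let $\eta\downarrow0$, then $a\uparrow J(\epsilon-3\beta)$, and then $\beta\downarrow0$.

*Lower bound.* Let $\epsilon<x<\epsilon'$, and take $A$ such that $j^*=\sup_{\lambda\ge0}\{\lambda\epsilon'-\Lambda_A(\lambda)\}$ is finite. The other sign is treated in the same way. The function $\lambda x-\Lambda_A(\lambda)$ is nonpositive for $\lambda\le0$ and tends to $-\infty$ as $\lambda\to\infty$. It therefore has a maximizer $\lambda\ge0$ over $\mathbb R$, and $\Lambda_A'(\lambda-)\le x\le\Lambda_A'(\lambda+)$.

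The left and right derivatives of $\log G_\lambda$ in $\lambda$ are the smallest and largest maximizers $u^-$ and $u^+$ in (3). In particular, these are measurable functions of $y$. With $f^*=fG_\lambda/EG_\lambda$, dominated convergence gives
$$\Lambda_A'(\lambda\pm)=\int f^*u^\pm-\mu(A).$$
Take $u=u^+$ where the first coordinate of $y$ is at most $\theta$, and $u=u^-$ elsewhere. By C2, some $\theta\in[-\infty,\infty]$ gives $\int f^*u=\mu(A)+x$.

Let $q$ be the minimizer in (7) for $k=\mathrm{kl}(u,m_A)$, and build $Q$ from $(f^*,u,q)$. By (6) and (7),
$$\mathrm{KL}(Q,P)=\lambda x-\Lambda_A(\lambda)\le j^*.$$
Since $0<m_A<1$, we have $q>0$ almost surely. To secure C1, replace $(u,q)$ by $(m_A,p)$ on $\{q<\eta\}$. This does not increase (6), and for small $\eta$ it leaves $\mu_Q(A)>\mu(A)+\epsilon$.

By (5), the lower limit in the theorem is at least $-j^*$. Taking the infimum of $j^*$ over sets and signs, and then letting $\epsilon'\downarrow\epsilon$, completes the proof. □

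### Proof of Theorem 5

Apply Theorem 3 with $(Z,W)$ in place of $Z$, to the sets $\{(x,w):\Psi(x)\ne w\}$, $\Psi\in\mathbf\Psi$. These form a VC class, and the excess risk of $\Psi_n$ is at most $2\|\widetilde\mu_n-\mu\|$. Part (i) gives the upper bound.

For the converse, let $Y$ be uniform on the unit cube, let $W$ be an independent fair bit, and let $p\equiv p_{\min}$. Obtain $Z$ by flipping $W$, independently of $(Y,W)$, with probability $m=(1-\epsilon')/2$. The two classifiers are $z$ and $1-z$, and the second has excess risk $\epsilon'$.

Let $Q$ have flip probability $u>1/2$ and the constant selection probability $q$ given by (7) for $k=\mathrm{kl}(u,m)$. Under $Q$, a consistent rule chooses $1-z$ with probability tending to one. The law of $(Y,W)$ is the same under $P$ and $Q$. So, even with all labels observed,
$$\mathrm{KL}(Q,P)=-\log\big(1-p+pe^{-\mathrm{kl}(u,m)}\big).$$
Apply (5), let $u\downarrow1/2$, and note that $e^{-\mathrm{kl}(1/2,\,m)}=\sqrt{1-\epsilon'^2}$. □
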